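# A Prediction-Correction Method for Lipschitz Monotone Structured Variational Inequalities with the Optimal Superlinear Exponent for Almost All Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Liao and Qian proved that their prediction-correction methods converge for structured variational inequalities whose mappings are monotone, Lipschitz continuous and known only through function values. We construct a deterministic method that uses the same information and needs only monotonicity and local Lipschitz continuity. It converges whenever a primal-dual solution exists. Regard the constant terms of the mappings and the right-hand side of the constraint as the data. For all solvable data outside a set of Lebesgue measure zero, the error after $k$ evaluations is at most $(C(\ln k)^{3/2}/\sqrt k)^k$ for large $k$, where $C$ depends on the problem. For such data, accuracy $\varepsilon$ therefore costs at most $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ evaluations, in every fixed dimension. No differentiability, semismoothness, strong monotonicity or error bound is assumed. We also prove that no method based on function values can lower the constant 2 on this class, and that the exceptional set cannot be removed for a deterministic method.

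*Mathematics subject classification:* 65K15, 65Y20, 90C33.

*Key words:* Structured variational inequality, Prediction-correction method, Superlinear convergence, Quantitative differentiability.

## 1. Introduction

Let $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^p$ be nonempty closed convex sets, and let $f:\mathcal X\to\mathbb R^n$ and $g:\mathcal Y\to\mathbb R^p$ be monotone. The structured variational inequality asks for

$$
(x^*,y^*)\in\mathcal D,\qquad (x-x^*)^T(f(x^*)-c)+(y-y^*)^T(g(y^*)-d)\ge0\quad\forall (x,y)\in\mathcal D,
\tag{1.1}
$$

where $\mathcal D=\{(x,y)\in\mathcal X\times\mathcal Y: Ax+By=b\}$ and $b\in\mathbb R^m$. The vectors $c$ and $d$ are usually absorbed into $f$ and $g$. We display them, and call $v=(c,d,b)\in\mathbb R^l$, $l=n+p+m$, the *data*. With a multiplier $\lambda$ for the linear constraint, the primal-dual form of the problem is

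$$
w^*\in\mathcal W,\qquad (w-w^*)^TQ(w^*)\ge0\quad\forall w\in\mathcal W,
\tag{1.2}
$$

where $\mathcal W=\mathcal X\times\mathcal Y\times\mathbb R^m$, $w=(x,y,\lambda)$ and

$$
Q(w)=\begin{pmatrix}f(x)-A^T\lambda\\ g(y)-B^T\lambda\\ Ax+By\end{pmatrix}-v .
\tag{1.3}
$$

Accuracy is measured by the residual $e(w)=w-P[w-Q(w)]$, where $P$ is the projection onto $\mathcal W$.

He, Liao and Qian [9] studied (1.2) when only values of $f$ and $g$ are available and each value is costly. Their convergence theorem [9, Theorem 5.1] states that, for Lipschitz continuous $f$ and $g$, their alternating projection based prediction-correction methods converge to a solution if one exists. It gives no rate. We ask how fast one can converge with the same assumptions and the same information. One *evaluation* means one value of $f$ together with one value of $g$.

Later results under these assumptions give sublinear or linear rates. Projection and contraction methods have an ergodic $O(1/k)$ rate [1]. Anchored methods have an $O(1/k)$ residual [2], and parameter-free extragradient methods have a last-iterate rate $o(1/\sqrt k)$ [19]. Cutting-plane methods with certificates converge linearly, at a rate that depends on the dimension [12]. Projection methods converge linearly under an error bound [24].

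The standard superlinear results need more regularity. Generalized Newton and secant methods assume a form of semismoothness and a nonsingularity condition [7, 14, 15]. The safeguarded Broyden scheme of [23] assumes differentiability properties at the limit. Explicit rates of the form $(C/\sqrt k)^k$ are known for quasi-Newton methods on smooth strongly convex problems [17], and on strongly monotone equations with a Lipschitz Jacobian [10].

These hypotheses can fail for all data at once. For example, let $E\subset\mathbb R$ and its complement both have positive measure in every interval, and let $f(x)=x+\int_0^x\mathbf 1_E$. Then $f$ is Lipschitz and strongly monotone. Its Clarke derivative is $[1,2]$ everywhere, so it is nowhere semismooth and nowhere strictly differentiable.

We show that such regularity is unnecessary for almost all data. Let $f$ and $g$ be monotone and locally Lipschitz, and let $w^k$ be the iterate of our method after $k$ evaluations.

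- Whenever (1.2) is solvable, $w^k$ converges to a solution $w^\infty$. If, in addition, $v$ lies outside a null set, then
$$
\|w^k-w^\infty\|+\|e(w^k)\|\le\Big(\frac{C(\ln k)^{3/2}}{\sqrt k}\Big)^k\qquad\text{for all large }k
\tag{1.4}
$$
(Theorem 5.1). The constant $C$ and the threshold for $k$ depend on the problem. The exponent $1/2$ does not depend on the dimension.
- For every method with Borel measurable rules there is a Lipschitz, strongly monotone $f$ for which $\|e(w^k)\|\ge(\sqrt k\,(\ln k)^{12})^{-k}$ for all large $k$, on a set of data of positive measure (Theorem 6.1).
- No deterministic method is faster than linear for all problems and all data (Proposition 6.1).

Several ingredients are classical. Generic linear perturbations are used in [21, 5]. We work with Robinson's normal map [16], reuse a Jacobian approximation as Shamanskii did [18], and test a step by its simplified Newton correction as in [3]. Square summability over scales of affine approximation errors goes back to Stein and Zygmund [22] and Dorronsoro [4]. Average-case gains over bisection for scalar equations appear in [8, 13], where the function is drawn from a specified distribution. In (1.4) the mappings are arbitrary and fixed.

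The theorems of Rademacher and Sard already give a nonsingular derivative at the solution for almost all data, but this yields no quantified superlinear rate. Square summability is quantitative, but it controls errors only in the mean, whereas a method samples individual points. The main new device is to round the trial points to dyadic grids that move with the data. Averaging over the data then controls the error at every relevant grid point. A self-adaptive rule for refining the grids converts this into (1.4).

Section 2 collects preliminaries, and Section 3 describes the prediction and correction steps. Section 4 proves the rate of the local procedure. Section 5 gives the complete method and the main theorem. The lower bounds are in Section 6, and Section 7 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and $|\cdot|$ for the maximum norm on $\mathbb R^l$ and its induced matrix norm. The unit coordinate vectors are $\mathbf u_1,\dots,\mathbf u_l$.

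**Assumption A.**

A1. $\mathcal X$ and $\mathcal Y$ are nonempty closed convex sets whose projections can be computed.

A2. $f$ and $g$ are monotone, and Lipschitz continuous on bounded subsets of $\mathcal X$ and $\mathcal Y$.

A3. Problem (1.2) has a solution.

This is the assumption of [9], with local in place of global Lipschitz continuity. If $\mathcal D$ is bounded and $b$ is interior to $A\mathcal X+B\mathcal Y$, then A3 holds for all $c$ and $d$. This covers the traffic problems of [9] with positive link capacities. In degenerate cases, such as redundant equality constraints, the solvable data may themselves form a null set, and then a statement about almost all data says nothing.

The *normal map* of (1.2) is

$$
F(z)=Q(Pz)+z-Pz,\qquad z\in\mathbb R^l .
\tag{2.1}
$$

A value of $F$ costs one evaluation and one projection onto each of $\mathcal X$ and $\mathcal Y$. We have $F=G-v$, where $G$ is locally Lipschitz and does not depend on $v$.

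**Lemma 2.1.** *For all $z$, $\|e(Pz)\|\le\|F(z)\|$. If $w^*$ solves (1.2), then $z^*=w^*-Q(w^*)$ satisfies $Pz^*=w^*$ and $F(z^*)=0$.*

*Proof.* With $w=Pz$ we have $e(w)=Pz-P[w-Q(w)]$, and $P$ is nonexpansive. The second assertion follows from $e(w^*)=0$. ∎

A *basic method* is a deterministic procedure that generates a sequence $\bar w^1,\bar w^2,\dots$ in $\mathcal W$ converging to a solution of (1.2), with finitely many evaluations for each term. For globally Lipschitz $f$ and $g$, the predictors of [9] form such a sequence, by Theorem 5.1 and (5.6) of that paper. Under Assumption A one may use the extragradient method with backtracking, in the manner of Khobotov [11]. We recall the standard argument.

**Lemma 2.2.** *Given $w\in\mathcal W$, let $\tilde w=P[w-\alpha Q(w)]$ and $w^+=P[w-\alpha Q(\tilde w)]$, where $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ such that $\alpha\|Q(w)-Q(\tilde w)\|\le\frac12\|w-\tilde w\|$. Under Assumption A, the iteration $w\mapsto w^+$ is a basic method.*

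*Proof.* The search for $\alpha$ is finite by A2. For any solution $w^*$, the two projection inequalities and monotonicity give

$$
\begin{aligned}
\|w^+-w^*\|^2&\le\|w-w^*\|^2-\|w-\tilde w\|^2-\|\tilde w-w^+\|^2+2\alpha(Q(w)-Q(\tilde w))^T(w^+-\tilde w)\\
&\le\|w-w^*\|^2-\tfrac34\|w-\tilde w\|^2 .
\end{aligned}
$$

So the iterates and trial points are bounded, $\alpha$ is bounded away from zero, and $w-\tilde w\to0$. Every cluster point is therefore a solution. The displayed inequality then gives convergence. ∎

We also need three facts about a Lipschitz map $G:\mathbb R^l\to\mathbb R^l$; see [6, Chapters 2 and 3].

**Lemma 2.3.** *The map $G$ is differentiable almost everywhere. It maps null sets to null sets. The set of points where $G$ has a singular derivative is mapped to a null set.*

## 3. The Framework of the Proposed Method

For $j\ge1$ put $h_j=2^{-j}$ and define the grid

$$
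\Lambda_j=F(0)+h_j\mathbb Z^l .
\tag{3.1}
$$

Let $[z]_j\in\Lambda_j$ be obtained by rounding each coordinate of $z$ to the nearest grid value, upwards in case of a tie. Thus $|[z]_j-z|\le h_j/2$.

A *state* is a pair $(z,j)$ with $z\in\Lambda_j$ and $F(z)$ known. We call $j$ its *level*. The local procedure works in *cycles*. Each cycle starts from a state and has an integer *step length* $s\ge1$.

### 3.1. Prediction

At the start of a cycle we spend $l$ evaluations to form the matrix $M$ with columns

$$
M\mathbf u_r=h_j^{-1}\big(F(z+h_j\mathbf u_r)-F(z)\big),\qquad r=1,\dots,l .
\tag{3.2}
$$

The cycle proceeds only if

$$
M\text{ is nonsingular and }|M^{-1}F(z)|\le3h_j .
\tag{3.3}
$$

The matrix stays fixed during the cycle. At the current state $(z,j)$, the predictor is

$$
\tilde z=z-M^{-1}F(z).
\tag{3.4}
$$

### 3.2. Correction

The predictor is moved to the grid that is $s$ levels finer:

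$$
z^+=[\tilde z]_{j+s}.
\tag{3.5}
$$

We evaluate $F(z^+)$, and accept $(z^+,j+s)$ as the new state if

$$
|M^{-1}F(z^+)|\le\tfrac32h_{j+s}.
\tag{3.6}
$$

Otherwise the state is unchanged. We call (3.4)–(3.6) a *trial*. It costs one evaluation.

The cycle *succeeds* once $s$ trials have been accepted, and the next cycle then has step length $s+1$. It *fails* at the first rejected trial, and the next cycle then has step length $s-1$. A *run* is a sequence of cycles that begins with $s=1$. It *ends* if (3.3) is violated or $s$ reaches $0$.

**Remark 3.1.** Since $F(0)=G(0)-v$, the grids are translated when the data change. The method does not need to know how $F$ splits into $G$ and $v$.

**Lemma 3.1.** *If $(z,j)$ is a state of a run, then every later state $(z',j')$ of that run satisfies $|z'-z|\le8h_j$. If the run never ends, then its levels tend to infinity, its points converge to a zero $z^*$ of $F$, and all its states satisfy*

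$$
|z-z^*|\le8h_j .
\tag{3.7}
$$

*Proof.* Before each trial, $|M^{-1}F(z)|\le3h_j$ by (3.3) or (3.6). Hence $|z^+-z|\le4h_j$. Every acceptance raises the level, so summation gives the first assertion.

A run that never ends has infinitely many acceptances, since otherwise $s$ would reach $0$. Its points therefore converge to some $z^*$ satisfying (3.7). The matrices $M$ are bounded because $F$ is locally Lipschitz. By (3.6), $F(z)\to0$, and so $F(z^*)=0$. ∎

## 4. Contractive Properties and the Step Length

The rate depends on the following property of a zero.

**Definition 4.1.** A zero $z^*$ of $F$ is *regular* if two conditions hold. First, $F$ is differentiable at $z^*$ with a nonsingular derivative $J$. Second, there are matrices $J_j$ and numbers $\gamma_j\ge0$ with $\sum_j\gamma_j^2<\infty$ such that, for all $j\ge1$,

$$
|F(\zeta)-J_j(\zeta-z^*)|\le\gamma_jh_j\qquad\text{if }\zeta\in\Lambda_j,\ |\zeta-z^*|\le9h_j,
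\tag{4.1}
$$

and

$$
|J_{j+1}-J_j|\le\gamma_j .
\tag{4.2}
$$

**Theorem 4.1.** *Let $G:\mathbb R^l\to\mathbb R^l$ be locally Lipschitz. For almost every $v$, each run for $F=G-v$ that never ends has the following property. There is a constant $C$ such that the point $z$ held after $k$ evaluations of the run, and the limit $z^*$ of the run, satisfy*

$$
|z-z^*|\le\Big(\frac{C(\ln k)^{3/2}}{\sqrt k}\Big)^k\qquad\text{for all large }k .
\tag{4.3}
$$

We first show that all zeros are regular for almost all data. We then bound the step length at which a cycle can fail in terms of the $\gamma_j$, and finally count the cycles.

### 4.1. Regularity for almost all data

**Proposition 4.1.** *If $G$ is locally Lipschitz, then for almost every $v$ all zeros of $F=G-v$ are regular.*

*Proof.* It suffices to treat the zeros with $|z^*|\le R$ for each positive integer $R$. Their regularity, and the point $a=G(0)$, depend only on the values of $G$ on $\{|z|\le R+5\}$. After multiplying by a cutoff function, we may assume that $G$ has compact support and Lipschitz constant $L$ in the norm $|\cdot|$. Its unitary Fourier transform then satisfies

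$$
\mathcal E:=\int\|\xi\|^2\|\hat G(\xi)\|^2\,d\xi<\infty .
$$

Define $G_j$ by $\hat G_j=\hat G\,\mathbf 1_{\{\|\xi\|\le2^j\}}$, and put $E_j=G-G_j$. The map $G_j$ is real-valued and extends to an entire function, and $E_j$ is continuous.

*Step 1: errors attached to the zero.* For a multi-index $\alpha$, let $|\alpha|$ denote its order. Define

$$
\Gamma_j^1=h_j^{-1}|E_j|,\qquad
\Gamma_j^2=|DG_{j+1}-DG_j|,\qquad
\Gamma_j^3=h_j^{-1}\sum_{|\alpha|\ge2}\frac{(9h_j)^{|\alpha|}}{\alpha!}\,|\partial^\alpha G_j| .
$$

By Plancherel's theorem,

$$
\sum_j\int(\Gamma_j^1)^2\le\int\|\hat G(\xi)\|^2\sum_{j:\,2^j<\|\xi\|}4^j\,d\xi\le\tfrac43\,\mathcal E .
\tag{4.4}
$$

The maps $G_{j+1}-G_j$ have disjoint frequency supports, so $\sum_j\int(\Gamma_j^2)^2\le l\,\mathcal E$.

For $|\alpha|\ge2$ and $\|\xi\|\le2^j$ we have $|\xi^\alpha|\le h_j^{2-|\alpha|}\|\xi\|^2$. Minkowski's inequality and $\sum_\alpha9^{|\alpha|}/\alpha!=\exp(9l)$ give

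$$
\int(\Gamma_j^3)^2\le \exp(18l)\,4^{-j}\int_{\|\xi\|\le2^j}\|\xi\|^4\|\hat G(\xi)\|^2\,d\xi .
$$

The sum of the right-hand sides over $j$ is at most $\frac43\exp(18l)\,\mathcal E$.

Put $\Gamma_j=\Gamma_j^1+\Gamma_j^2+\Gamma_j^3$. Then $\sum_j\Gamma_j(z)^2<\infty$ for almost every $z$. By Lemma 2.3, almost every $v$ has the following property: at each $z^*$ with $G(z^*)=v$, the derivative of $G$ exists and is nonsingular, and $\sum_j\Gamma_j(z^*)^2<\infty$.

*Step 2: errors at the grid points.* The points of $\Lambda_j$ are $\zeta_\nu=a-v+h_j\nu$ with $\nu\in\mathbb Z^l$. Define

$$
U_j(v)=\sum_{\nu\in\mathbb Z^l}\Gamma_j^1(\zeta_\nu)^2\;\mathbf 1\{|G(\zeta_\nu)-v|\le9Lh_j\}.
$$

Integrate over $v$, and substitute $\zeta=a-v+h_j\nu$ in the term with index $\nu$. This gives

$$
\int U_j(v)\,dv=\int\Gamma_j^1(\zeta)^2\;\#\{\nu:|G(\zeta)+\zeta-a-h_j\nu|\le9Lh_j\}\,d\zeta
\le(18L+1)^l\int(\Gamma_j^1)^2 .
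$$

By (4.4), $\sum_jU_j(v)<\infty$ for almost every $v$.

*Step 3: conclusion.* Let $v$ have the properties found in Steps 1 and 2, and let $G(z^*)=v$. Put

$$
J_j=DG_j(z^*),\qquad \gamma_j=\Gamma_j(z^*)+U_j(v)^{1/2}.
$$

Then $\sum_j\gamma_j^2<\infty$, and (4.2) holds. Let $\zeta\in\Lambda_j$ with $|\zeta-z^*|\le9h_j$. Then $|G(\zeta)-v|\le9Lh_j$, so $|E_j(\zeta)|\le h_jU_j(v)^{1/2}$. Moreover,

$$
F(\zeta)-J_j(\zeta-z^*)=E_j(\zeta)-E_j(z^*)+\big[G_j(\zeta)-G_j(z^*)-J_j(\zeta-z^*)\big].
$$

The second term has norm $h_j\Gamma_j^1(z^*)$. By the Taylor series of $G_j$, the bracket has norm at most $h_j\Gamma_j^3(z^*)$. This proves (4.1). ∎

### 4.2. The progress of one cycle

**Proposition 4.2.** *Let $z^*$ be a regular zero and $\mu=2|J^{-1}|$. There is a level $j_*$ such that the following holds for every cycle that starts from a state $(z^0,i)$ with $i\ge j_*$ and $|z^0-z^*|\le8h_i$.*

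*(a) The matrix $M$ is nonsingular, $|M^{-1}|\le\mu$, and*

$$
|M^{-1}F(\zeta)-(\zeta-z^*)|\le\tfrac18|\zeta-z^*|\qquad\text{whenever }|\zeta-z^*|\le9h_i .
\tag{4.5}
$$

*(b) A trial from the state $(z,j)$ is accepted if $|\tilde z-z^*|\le h_{j+s}/2$.*

*(c) If a trial from a state $(z,j)$ with $|z-z^*|\le8h_j$ is rejected, then*

$$
2^{-s}\le(32l+16)\,\mu\sum_{r=i}^j\gamma_r .
\tag{4.6}
$$

*Proof.* Put $\omega=1/(8\mu(17l+1))$. By differentiability, choose $j_*$ so that

$$
|F(\zeta)-J(\zeta-z^*)|\le\omega|\zeta-z^*|\qquad\text{for }|\zeta-z^*|\le9h_{j_*}.
$$

By (3.2), each column of $M-J$ has norm at most $17\omega$. Hence $|M-J|\le17l\omega$ and $|J^{-1}|\,|M-J|\le\frac1{16}$, so $M$ is nonsingular with $|M^{-1}|\le\mu$. The left-hand side of (4.5) is at most $\mu(\omega+17l\omega)|\zeta-z^*|$. This proves (a).

Under the hypothesis of (b), $|z^+-z^*|\le h_{j+s}$. By (4.5), $|M^{-1}F(z^+)|\le\frac98h_{j+s}$, so (3.6) holds.

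For (c), note that all points used to form $M$ lie in $\Lambda_i$, within distance $9h_i$ of $z^*$. Thus (4.1) gives $|M-J_i|\le2l\gamma_i$, and (4.2) gives

$$
|M-J_j|\le2l\gamma_i+\sum_{r=i}^{j-1}\gamma_r .
$$

We have $\tilde z-z^*=M^{-1}[M(z-z^*)-F(z)]$ and $z\in\Lambda_j$. By (b) and (4.1),

$$
\tfrac12h_{j+s}<|\tilde z-z^*|\le\mu\big(8|M-J_j|+\gamma_j\big)h_j\le(16l+8)\,\mu h_j\sum_{r=i}^j\gamma_r .
$$

This is (4.6). ∎

### 4.3. Proof of Theorem 4.1

Take $v$ as in Proposition 4.1, and consider a run that never ends. By Lemma 3.1 it converges to a zero $z^*$, which is regular, and (3.7) holds. So Proposition 4.2 applies to all but finitely many of its cycles. The constants below depend on the run.

Consider the end of some cycle. Let $K$ be the number of evaluations made by the cycles so far, and let $j$ be the current level. Among the cycles with step length $s$, let $N_s^+$ be the number that succeeded, $N_s^-$ the number that failed, and $K_s$ the number of evaluations they used. The step length starts at $1$, changes by $\pm1$ and never reaches $0$. Therefore

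$$
N_1^-=0,\qquad N_{s+1}^-\le N_s^+\le N_{s+1}^-+1 .
\tag{4.7}
$$

*Few evaluations are made with a small step length.* To each failed cycle attach the interval from its initial level to its final level. Between two failures with the same step length $s$ there is a success with step length $s-1\ge1$, which raises the level. So, for fixed $s$, these intervals are disjoint subsets of $[1,j]$.

By the Cauchy–Schwarz inequality, $\sum_{r\le j}\gamma_r=O(\sqrt j)$. Summing (4.6), and allowing for the finitely many exceptional cycles, we obtain $N_s^-\le C_12^s\sqrt j$ for all $s$. With (4.7) this gives

$$
K_s\le(l+s)(N_s^++N_s^-)\le C_2\,s\,2^s\sqrt j .
\tag{4.8}
$$

*Matrices and rejections cost little.* The cycles with step length $s$ contain exactly $K_s-lN_s^+-(l+1)N_s^-$ accepted trials, and each of these raises the level by $s$. A successful cycle contains $s$ trials, so $\sum_ssN_s^+\le K$. By (4.7), $\sum_ssN_s^-\le\sum_s(s+1)N_s^+\le2K$. Hence

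$$
j\ge\sum_ssK_s-(3l+2)K .
\tag{4.9}
$$

*Combination.* For any integer $\sigma\ge1$, (4.8) and $\sum_{s<\sigma}(\sigma-s)2^s\le2^{\sigma+1}$ give

$$
\sum_ssK_s\ge\sigma K-\sum_{s<\sigma}(\sigma-s)K_s\ge\sigma K-2C_2\,\sigma2^\sigma\sqrt j .
$$

For large $K$ take $\sigma=\lfloor\log_2(\sqrt K/(\ln K)^{3/2})\rfloor$. If $j\le K\log_2K$, then $\sigma2^\sigma\sqrt j=O(K)$, and (4.9) yields

$$
j\ge K\log_2\frac{\sqrt K}{(\ln K)^{3/2}}-C_3K .
\tag{4.10}
$$

If $j>K\log_2K$, then (4.10) holds trivially.

Now let $k$ be arbitrary, and let $K$ count the evaluations in the cycles completed by that time. If the current step length is $s$, then cycles with step lengths $1,\dots,s-1$ have all succeeded. Thus $s(s-1)/2\le K$, and $k-K\le l+s=O(\sqrt k)$. Levels do not decrease, so (4.10) holds for the current level with $k$ in place of $K$ and a larger constant. Together with (3.7), this proves (4.3). ∎

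## 5. Implementation and Convergence

Fix a basic method, for instance that of Lemma 2.2. It supplies the starting points of the runs and is not affected by them.

**A self-adaptive prediction-correction method on moving grids**

**Step 0.** Evaluate $F(0)$, which defines the grids (3.1). Set $t=0$ and $z=0$.

**Step 1.** (Start of a run.)

1. Increase $t$ by one, and compute the term $\bar w^t$ of the basic method.
2. Put $\bar z^t=\bar w^t-Q(\bar w^t)$ and evaluate $F(\bar z^t)$.
3. Let $j_t$ be the largest $j\in\{1,\dots,t\}$ with $|F(\bar z^t)|\le h_j^2$, or $j_t=1$ if there is none.
4. Set $j=j_t$, $z=[\bar z^t]_j$ and $s=1$. Evaluate $F(z)$.

**Step 2.** Form $M$ by (3.2). If (3.3) is violated, go to Step 1.

**Step 3.** Perform trials (3.4)–(3.6), updating $(z,j)$ after each acceptance, until $s$ trials have been accepted or one has been rejected.

**Step 4.** Increase $s$ by one if no trial was rejected, and decrease it by one otherwise. Go to Step 1 if $s=0$, and to Step 2 otherwise.

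We define $w^k=Pz$, where $z$ is the point held after $k$ evaluations. All evaluations are counted, including those of the basic method, the matrices and the rejected trials.

**Proposition 5.1.** *Let $z^*$ be a regular zero. A run that starts from a state $(z,j)$ with $j\ge j_*$ and $|z-z^*|\le2h_j$ never ends.*

*Proof.* We show by induction that every state satisfies $|z-z^*|\le2h_j$. At the start of a cycle, Proposition 4.2(a) then shows that $M$ is nonsingular and $|M^{-1}F(z)|\le\frac94h_j$. So (3.3) holds.

In each trial, (4.5) gives $|\tilde z-z^*|\le h_j/4$. Hence $|z^+-z^*|\le h_j/2$, and (4.5) applies to $z^+$. If the trial is accepted, then $\frac78|z^+-z^*|\le\frac32h_{j+s}$, which preserves the induction hypothesis.

If $s=1$, then $|\tilde z-z^*|\le h_{j+1}/2$, and the trial is accepted by Proposition 4.2(b). Thus $s$ never reaches $0$. ∎

**Theorem 5.1.** *Fix $\mathcal X,\mathcal Y,A,B,f,g$ satisfying A1 and A2.*

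*(a) For every $v$ such that (1.2) is solvable, $\{w^k\}$ converges to a solution $w^\infty$.*

*(b) There is a Lebesgue null set $\mathcal N\subset\mathbb R^l$, independent of the basic method, with the following property. If $v\notin\mathcal N$ and (1.2) is solvable, then there are $C$ and $k_0$ such that*

$$
\|w^k-w^\infty\|+\|e(w^k)\|\le\Big(\frac{C(\ln k)^{3/2}}{\sqrt k}\Big)^k\qquad\forall k\ge k_0 .
\tag{5.1}
$$

*In particular, for each such problem, the number of evaluations after which the left-hand side stays below $\varepsilon$ is at most*

$$
(2+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\qquad(\varepsilon\to0).
\tag{5.2}
$$

*Proof.* Let $\bar w^\infty$ be the limit of the basic sequence. By Lemma 2.1, $\bar z^t$ converges to a zero $\bar z^\infty$ of $F$ with $P\bar z^\infty=\bar w^\infty$. Hence $F(\bar z^t)\to0$ and $j_t\to\infty$.

(a) Suppose that there are infinitely many runs. By Lemma 3.1, all points held during run $t$ lie within distance $9h_{j_t}$ of $\bar z^t$. So $w^k\to\bar w^\infty$.

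Otherwise the last run never ends. By Lemma 3.1 it converges to a zero $z^*$ of $F$. Then $w^k\to Pz^*$, which is a solution by Lemma 2.1.

(b) Let $\mathcal N$ be the exceptional set of Proposition 4.1, and let $v\notin\mathcal N$. Then $\bar z^\infty$ is regular. Its derivative is nonsingular, so for large $t$

$$
|\bar z^t-\bar z^\infty|\le\mu|F(\bar z^t)|\le\mu h_{j_t}^2\le h_{j_t}
\qquad\text{and}\qquad j_t\ge j_* .
$$

A run with such an index $t$ satisfies the hypothesis of Proposition 5.1. Hence there are only finitely many runs, and the last one never ends.

The proof of Theorem 4.1 applies to this run. The evaluations made before it shift $k$ by a constant, which changes only $C$ in (4.3). Let $z^*$ be the limit of the run. Then

$$
\|w^k-w^\infty\|\le\|z-z^*\|,\qquad \|e(w^k)\|\le\|F(z)\|=O(|z-z^*|),
$$

and (5.1) follows. The logarithm of its right-hand side is $-(\frac12+o(1))k\ln k$, which gives (5.2). ∎

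**Remark 5.1.** Monotonicity is used only to obtain a basic method. Steps 0–4 require no Lipschitz constant and no knowledge of the rate. Unlike the methods of [9], they require the factorization of an $l\times l$ matrix in each cycle. The improvement concerns the number of evaluations.

## 6. Optimality of the Rate

In this section $n=p=m=1$, $\mathcal X=\mathcal Y=\mathbb R$, $A=0$, $B=1$ and $g(y)=y$. The unknown mapping $f$ satisfies

$$
\tfrac23\le\frac{f(x)-f(x')}{x-x'}\le2\qquad(x\ne x').
\tag{6.1}
$$

Assumption A then holds for all data $v=(c,d,b)$, and $\|e(w)\|\ge|f(x)-c|$.

After $k$ evaluations, at points $x_1,\dots,x_k$, a *method* produces an iterate $w^k$ with first component $\hat x_k$, and a new evaluation point $x_{k+1}$. Both may be arbitrary Borel functions of $v$ and $f(x_1),\dots,f(x_k)$.

### 6.1. The exponent

**Theorem 6.1.** *For every method there are a function $f$ satisfying (6.1) and a set of data $v\in[0,1]^3$ of measure at least $1/2$, such that for each of these data*

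$$
\|e(w^k)\|\ge\big(\sqrt k\,(\ln k)^{12}\big)^{-k}\qquad\text{for all large }k .
\tag{6.2}
$$

*Consequently the constant $2$ in (5.2) cannot be lowered.*

*Proof.* We construct a random $f$ through its inverse $\varphi$.

*Step 1: construction.* Let $\delta_j=\kappa/(\sqrt j\,\ln(j+1))$, with $\kappa>0$ so small that $\sum_j\delta_j^2\le1/32$. For each half-open dyadic interval $I$ of length $2^{-j}$, $j\ge1$, let $\psi_I(u)=\operatorname{dist}(u,\mathbb R\setminus I)$. Let the variables $\theta_I$ be independent and uniform on $[-1,1]$.

Put $\varphi_0(u)=u$. Given $\varphi_{j-1}$, which is affine on each dyadic interval of length $2^{-j}$, call such an interval *active* if the slope of $\varphi_{j-1}$ on it lies in $[\frac34,\frac54]$. Define

$$
\varphi_j=\varphi_{j-1}+\delta_j\sum_{I\text{ active, of length }2^{-j}}\theta_I\psi_I .
$$

Since $\delta_j\le\frac14$, all slopes stay in $[\frac12,\frac32]$. The $\varphi_j$ converge uniformly to an increasing bijection $\varphi$, and $f=\varphi^{-1}$ satisfies (6.1). Whether an interval is active depends only on the variables of the intervals strictly containing it. Hence *changing $\theta_I$ does not change $\varphi$ outside $I$*.

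Let $v$ be uniform on $[0,1]^3$ and independent of the $\theta_I$. Let $I_j$ be the dyadic interval of length $2^{-j}$ containing $c$. Put

$$
\tau_j=2^j\psi_{I_j}(c),\qquad \rho_j=\delta_j\tau_j2^{-j},\qquad X=c+\sum_j\rho_j\theta_{I_j}.
$$

Each $\tau_j$ is uniform on $[0,\frac12]$.

Let $\mathcal A$ be the event that all $I_j$ are active. On $\mathcal A$ we have $X=\varphi(c)$, that is, $f(X)=c$. As long as $I_1,\dots,I_j$ are active, the slope of $\varphi_j$ on $I_{j+1}$ is $1+\sum_{i\le j}\pm\delta_i\theta_{I_i}$, with signs determined by $c$. Kolmogorov's maximal inequality gives

$$
\Pr(\mathcal A)\ge1-16\sum_j\delta_j^2\ge\tfrac12 .
$$

*Step 2: what the evaluations leave unknown.* Put $i_0=1$. Let $i_k$ be the least $i>i_{k-1}$ with $f(x_k)\notin I_i$, and let $i_k=\infty$ if there is none.

Suppose that $i_k=i<\infty$. Then $f(x_1),\dots,f(x_k)$ all lie outside $I_i$. If $\theta_{I_i}$ alone is changed, induction shows that the first $k$ evaluation points and answers stay the same, and so does $i_k$. Thus the event $\{i_k=i\}$, and on it the points $x_{k+1}$ and $\hat x_k$, are determined by the variables other than $\theta_{I_i}$. Given those variables, $X$ is uniform on an interval of length $2\rho_i$. Summing over $i$, we obtain for $\eta>0$

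$$
\Pr\big(i_k<\infty,\ |x-X|\le\eta\rho_{i_k}\big)\le\eta,\qquad x\in\{x_{k+1},\hat x_k\}.
\tag{6.3}
$$

Let $Y_k=\max\{1,\rho_{i_k}/|x_{k+1}-X|\}$ if $i_k<\infty$, and $Y_k=1$ otherwise. By (6.3), $\mathbb E\,Y_k^{1/2}\le2$. Also $\mathbb E\,\tau_j^{-1/2}=2\sqrt2$. Since $\sum_j1/(j\ln^2(j+1))$ converges, the series

$$
\sum_{j\ge1}\frac{Y_{j-1}^{1/2}+\tau_j^{-1/2}}{j\ln^2(j+1)}
$$

converges almost surely. So, with a finite random constant $C$,

$$
\sum_{k<K}Y_k^{1/2}\le CK\ln^2K,\qquad \sum_{j\le K}\tau_j^{-1/2}\le CK\ln^2K\qquad\forall K\ge2 .
\tag{6.4}
$$

*Step 3: growth of $i_k$.* We work on $\mathcal A$, discard null events, and let $C$ denote varying finite random constants. All $Y_k$ are finite, so by induction $f(x_{k+1})\ne c$ and all $i_k$ are finite.

If $i_{k+1}>i_k+1$, then $f(x_{k+1})\in I_{i_{k+1}-1}$, and so $|x_{k+1}-X|\le3\cdot2^{-i_{k+1}}$. Hence

$$
2^{i_{k+1}-i_k}\le\frac{3Y_k}{\delta_{i_k}\tau_{i_k}} .
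$$

This inequality is trivial if $i_{k+1}=i_k+1$. Multiply it over $k<K$, and put $N=i_K$ and $u=N/K\ge1$. The indices $i_k$ are distinct and $\delta_j$ is decreasing. The arithmetic-geometric mean inequality and (6.4) therefore give

$$
2^{(N-1)/K}\le\frac3{\delta_N}\Big(\frac1K\sum_{k<K}Y_k^{1/2}\Big)^2\Big(\frac1K\sum_{j\le N}\tau_j^{-1/2}\Big)^2
\le C\sqrt K\,u^{5/2}\ln^9(uK).
$$

For $K\ge3$ we have $\ln(uK)\le u\ln K$, so this forces $u=O(\ln K)$. Substituting this bound back, we get

$$
N=O(K\ln K),\qquad 2^{N}\le\big(C\sqrt K\,(\ln K)^{23/2}\big)^K .
\tag{6.5}
$$

*Step 4: the iterates.* By (6.3) and the Borel–Cantelli lemma, $|\hat x_K-X|\ge K^{-2}\rho_N$ for all large $K$. By (6.4), $\tau_N\ge(CN\ln^2N)^{-2}$. Hence, for large $K$,

$$
|f(\hat x_K)-c|\ge\tfrac23K^{-2}\delta_N\tau_N2^{-N}\ge K^{-5}2^{-N}.
$$

With (6.5), this gives (6.2).

Thus (6.2) holds with probability at least $1/2$ over $(\theta,v)$. By Fubini's theorem, for some fixed $\theta$ it holds on a set of data of measure at least $1/2$. ∎

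The same proof applies to a randomized method if its random seed is adjoined to $v$. The measure in the theorem is then the joint probability over the data and the seed.

### 6.2. The exceptional set

The next statement uses the classical adversary argument for bisection; compare [20].

**Proposition 6.1.** *Let $v=0$. For every deterministic method there is an $f$ satisfying (6.1) such that $\|e(w^k)\|\ge\frac12\,64^{-k}$ for all $k\ge1$.*

*Proof.* We maintain an interval $[\alpha,\alpha+\ell]$ such that $f$ is already defined outside its interior, with $f(\alpha)=-\ell/2$ and $f(\alpha+\ell)=\ell/2$. Initially the interval is $[0,1]$, and $f(x)=x-\frac12$ outside $(0,1)$.

Process the points $x_1,\hat x_1,x_2,\hat x_2,\dots$ in this order. One of the intervals

$$
[\alpha+\tfrac14\ell,\ \alpha+\tfrac38\ell],\qquad[\alpha+\tfrac58\ell,\ \alpha+\tfrac34\ell]
$$

misses the current point. Take it as the new interval, assign the values $-\ell/16$ and $\ell/16$ to its endpoints, and interpolate linearly on the two remaining pieces. The new slopes are $7/4$ and $7/10$.

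The value of $f$ at the $i$-th point is now fixed, and its modulus is at least $\frac12\,8^{-i}$. Finally set $f=0$ at the common point of the intervals. Then (6.1) holds, and $i=2k$ gives the assertion. ∎

## 7. Conclusion

Under the assumptions of He, Liao and Qian, function values and projections suffice for more than convergence. For all solvable data outside a null set, the proposed method has error at most $k^{-(1/2-o(1))k}$ after $k$ evaluations, and the exponent $1/2$ is best possible on this class. The result is asymptotic. We have not estimated when the superlinear regime begins, and the constants may grow rapidly with the dimension. The exact power of the logarithm between (5.1) and (6.2) remains open.

## References

[1] X. Cai, G. Gu and B.S. He, On the O(1/t) convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators, *Comput. Optim. Appl.*, **57** (2014), 339–363.

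[2] Y. Cai, A. Oikonomou and W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, *Proc. ICML*, 2024.

[3] P. Deuflhard, *Newton Methods for Nonlinear Problems*, Springer, Berlin, 2004.

[4] J.R. Dorronsoro, A characterization of potential spaces, *Proc. Amer. Math. Soc.*, **95** (1985), 21–31.

[5] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.*, **26** (2016), 513–534.

[6] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[7] H. Gfrerer and J.V. Outrata, On a semismooth* Newton method for solving generalized equations, *SIAM J. Optim.*, **31** (2021), 489–517.

[8] S. Graf, E. Novak and A. Papageorgiou, Bisection is not optimal on the average, *Numer. Math.*, **55** (1989), 481–491.

[9] B.S. He, L.-Z. Liao and M.-J. Qian, Alternating projection based prediction-correction methods for structured variational inequalities, *J. Comput. Math.*, **24** (2006), 693–710.

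[10] R. Jiang and A. Mokhtari, Online learning guided quasi-Newton methods with global non-asymptotic convergence, arXiv preprint, 2024.

[11] E.N. Khobotov, Modification of the extra-gradient method for solving variational inequalities and certain optimization problems, *USSR Comput. Math. Math. Phys.*, **27** (1987), 120–127.

[12] A. Nemirovski, S. Onn and U.G. Rothblum, Accuracy certificates for computational problems with convex structure, *Math. Oper. Res.*, **35** (2010), 52–78.

[13] E. Novak, K. Ritter and H. Woźniakowski, Average-case optimality of a hybrid secant-bisection method, *Math. Comp.*, **64** (1995), 1517–1539.

[14] F.A. Potra, L. Qi and D. Sun, Secant methods for semismooth equations, *Numer. Math.*, **80** (1998), 305–324.

[15] L. Qi and J. Sun, A nonsmooth version of Newton's method, *Math. Programming*, **58** (1993), 353–367.

[16] S.M. Robinson, Normal maps induced by linear transformations, *Math. Oper. Res.*, **17** (1992), 691–714.

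[17] A. Rodomanov and Yu. Nesterov, Rates of superlinear convergence for classical quasi-Newton methods, *Math. Programming*, **194** (2022), 159–190.

[18] V.E. Shamanskii, A modification of Newton's method, *Ukrainian Math. J.*, **19** (1967), 118–122.

[19] L. Shen and F. Kılınç-Karzan, Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities, arXiv:2604.07662, 2026.

[20] K. Sikorski, Bisection is optimal, *Numer. Math.*, **40** (1982), 111–117.

[21] J.E. Spingarn and R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.*, **4** (1979), 425–430.

[22] E.M. Stein and A. Zygmund, On the differentiability of functions, *Studia Math.*, **23** (1964), 247–283.

[23] A. Themelis and P. Patrinos, SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators, *IEEE Trans. Automat. Control*, **64** (2019), 4875–4890.

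[24] P. Tseng, On linear convergence of iterative methods for the variational inequality problem, *J. Comput. Appl. Math.*, **60** (1995), 237–252.
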